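# A SHARP FIELD OF VALUES ESTIMATE FOR THE GENERALIZED CONJUGATE GRADIENT METHOD WITH VARIABLE-STEP PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The untruncated generalized conjugate gradient method is studied, in exact arithmetic, for a variable-step, generally nonlinear, preconditioner. The preconditioned operator is assumed to deviate by at most $\sigma$ from one linear operator whose field of values lies in a compact convex set $K$. In addition, either it is coercive or $\sigma$ is less than the distance $d$ from $K$ to the origin.

The worst-case residual after $k$ steps is determined up to a factor independent of $k$ and of the dimension. The convergence factor is given by an extremal problem in the Hardy space $H^2$. For $K=\{0\}$ it is the factor of Axelsson and Vassilevski, and for $\sigma=0<d$ it is the conformal mapping factor $\gamma$ known for GMRES.

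If $\sigma\le\eta d$ with $\eta<1$, the method gains one digit per $O(1/(1-\gamma))$ steps, with a constant depending only on $\eta$. It needs no knowledge of $K$ or $\sigma$.

**Key words.** generalized conjugate gradient method, variable-step preconditioning, inner iterations, field of values, worst-case convergence

**AMS(MOS) subject classifications.** 65F10, 65F08, 30H10

## 1. Introduction

Let the linear system $A\mathbf x=\mathbf b$ be solved by the generalized conjugate gradient (GCG) method of Axelsson [1], with a preconditioner $\mathbf v\to B[\mathbf v]$ that may be nonlinear and may change at every step. Put

$$\mathbf r^{(j)}=A\mathbf x^{(j)}-\mathbf b,\qquad \mathbf w^{(j)}=AB[\mathbf r^{(j)}].$$

Without truncation or restarts, $\mathbf r^{(k)}$ is the vector of least norm in

$$\mathbf r^{(0)}+\operatorname{span}\{\mathbf w^{(0)},\dots,\mathbf w^{(k-1)}\}.\tag{1.1}$$

The norm comes from any inner product $(\cdot,\cdot)$, linear in its first argument. We work over $\mathbb C$; real problems are included by complexification. The same residuals are produced by flexible GCR, the outer iteration of GMRESR [19].

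Axelsson and Vassilevski [2, Theorem 2.1] assumed, for all $\mathbf v$,

(i) coercivity, $\operatorname{Re}(AB[\mathbf v],\mathbf v)\ge\delta_1\|\mathbf v\|^2$ with $\delta_1>0$,

(ii) boundedness, $\|AB[\mathbf v]\|\le\delta_2\|\mathbf v\|$,

and proved that

$$\|\mathbf r^{(k)}\|\le\bigl(1-(\delta_1/\delta_2)^2\bigr)^{k/2}\|\mathbf r^{(0)}\|.\tag{1.2}$$

As they remark, this holds for steepest descent too, so it shows no benefit from the stored search directions.

For linear $B$, (1.2) is Elman's estimate [7], which was improved by Beckermann, Goreinov, and Tyrtyshnikov [4] and by Beckermann [3]. Let the field of values of $AB$ lie in a compact convex set $K$ that is not a point and does not contain $0$. Let $\varphi$ map the exterior of $K$ conformally onto $|\xi|>1$, with $\varphi(\infty)=\infty$. Then by [3],

$$\|\mathbf r^{(k)}\|\le3\gamma^k\|\mathbf r^{(0)}\|,\qquad \gamma=1/|\varphi(0)|.\tag{1.3}$$

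The proof represents the residual by a matrix polynomial, which is not possible for nonlinear $B$.

For symmetric positive definite problems, Golub and Ye [8] and Notay [15] estimated the effect of perturbing a fixed preconditioner. Knyazev and Lashuk [11] showed that with only a bound on the condition number at each step, the rate can be that of steepest descent. The theory of inexact Krylov methods [18] ties the inner tolerances to the final accuracy.

The closest results for nonsymmetric problems are those of Güttel and Nyman on flexible GMRES [17], which applies $B$ to Arnoldi vectors instead of residuals. In [9] they obtain a sharp bound when $\|AB[\mathbf v]-\mathbf v\|\le\frac12\|\mathbf v\|$. In [10] they let the inner iteration solve with a fixed matrix $C$ to relative residual $\varepsilon$, and prove the convergence factor

$$\sqrt{1-\kappa^{-2}}+4\varepsilon,\tag{1.4}$$

together with a refinement that also exceeds $\sqrt{1-\kappa^{-2}}$. Here $\kappa$ is the norm of $AC^{-1}$ divided by the distance from its field of values to the origin. They name a multistep estimate in the spirit of (1.3) as a topic for future research.

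In this paper such an estimate is proved for the GCG method, and it is shown to be sharp. We replace (ii) by

(ii′) there is a matrix $M$, the same at all steps, whose field of values lies in a compact convex set $K$ and which satisfies $\|AB[\mathbf v]-M\mathbf v\|\le\sigma\|\mathbf v\|$ for all $\mathbf v$.

Assumption (ii) is the special case $K=\{0\}$, $\sigma=\delta_2$. Two cases are considered.

*Case 1.* Both (i) and (ii′) hold. They force the field of values of $M$ into the half-plane $\operatorname{Re}z\ge\delta_1-\sigma$, so we take $K$ in this half-plane.

*Case 2.* Assumption (ii′) holds with $\sigma<d=\operatorname{dist}(0,K)$, and (i) is not imposed.

Let $R_k$ be the supremum of $\|\mathbf r^{(k)}\|/\|\mathbf r^{(0)}\|$ over all problems, of any dimension, that satisfy the assumptions with the given data. In § 2 we define a number $\rho_*<1$ and prove that

$$\rho_*^k\le R_k\le C_*\rho_*^k,$$

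where $C_*=8/(1-\rho_*)$ in Case 1 and $C_*=9$ in Case 2. In § 3 we estimate $\rho_*$. In particular, in Case 2,

$$1-\rho_*^4\ge\frac{(1-y)^2}{1+y}\,(1-\gamma^4),\qquad y=(\sigma/d)^{2/3}.$$

In § 4 the results are applied to inner iterations. In the setting of (1.4), the GCG method needs $O(\kappa)$ steps per digit when $\varepsilon\le\eta/\kappa$ with fixed $\eta<1$. By comparison, (1.4) gives $O(\kappa^2)$ steps and requires $\varepsilon=O(\kappa^{-2})$.

Several ideas are borrowed. Cancelling the terms of a multiplier inequality by orthogonality relations is the device of Drori and Taylor [5]. Integrated quadratic constraints were used for iterative methods by Lessard, Recht, and Packard [13]. Lemma 2.3 is modelled on the treatment of Faber polynomials of convex sets in [12], [3], and our extremal problem resembles the disc formulas for weighted Green functions [14].

## 2. The worst-case convergence of the GCG method

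By (1.1),

$$(\mathbf w^{(i)},\mathbf r^{(j)})=0\quad(i<j),\qquad(\mathbf r^{(i)},\mathbf r^{(j)})=\|\mathbf r^{(j)}\|^2\quad(i\le j).\tag{2.1}$$

Let $\mathbb D$ be the open unit disc and $m$ the normalized Lebesgue measure on its boundary. Let $H^p$ denote the Hardy spaces [6], and put $H_0^2=\{a\in H^2:a(0)=0\}$. For $0<\rho<1$ define

$$\langle g\rangle=\int g(t)\,\frac{1-\rho^2}{|1-\rho t|^2}\,dm(t),\qquad F_\rho=\{f(t)=(1-\rho/t)h(t):h\in H^2\}.$$

Thus $\langle g\rangle$ is the Poisson integral of $g$ at $\rho$. A function in $F_\rho$ vanishes at $\rho$ and has at most a simple pole at $0$. On the circle $|1-\rho t|^2=(1-\rho t)(1-\rho/t)$, so

$$\langle|f|^2\rangle=(1-\rho^2)\int|h|^2dm,\qquad\langle af\rangle=(1-\rho^2)\int\frac{ah}{1-\rho t}\,dm\quad(a\in L^2).\tag{2.2}$$

In particular $\langle f\rangle=(1-\rho^2)h(0)$, and

$$\langle af\rangle=0\ \text{ for all }f\in F_\rho\quad\Longleftrightarrow\quad a\in H_0^2.\tag{2.3}$$

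Define

$$s(\rho)^2=\min\bigl\{\langle\operatorname{dist}(f,K)^2\rangle:\ f\in F_\rho,\ \operatorname{Re}\langle f\rangle\ge\delta_1\bigr\},\tag{2.4}$$

where the last constraint is omitted in Case 2. The minimum exists, since a continuous, convex, coercive functional is minimized over a nonempty closed convex subset of a Hilbert space. Finally, put

$$\rho_*=\sup\{\rho\in(0,1):s(\rho)\le\sigma\},\qquad\sup\emptyset=0.\tag{2.5}$$

On the circle we write $f=p+e$, where $p(t)$ is the point of $K$ nearest to $f(t)$. Let $\delta=\delta_1$ in Case 1 and $\delta=d-\sigma$ in Case 2. Since $\langle p\rangle\in K$, a minimizer of (2.4) satisfies

$$|\langle f\rangle|\ge\delta>0\qquad\text{if }s(\rho)\le\sigma.\tag{2.6}$$

For $s\ge\sigma$ and $\lambda\ge0$ we shall use the convex function

$$Q(z)=\tfrac12\operatorname{dist}(z,K)^2-\tfrac12s^2-\lambda(\operatorname{Re}z-\delta_1).$$

In Case 2 we set $\lambda=0$ and omit the last term.

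**LEMMA 2.1.** *Let $a$ and $\beta$ be analytic in $\mathbb D$, with $a(0)=0$, $\operatorname{Re}\beta(0)>0$, and*

$$\operatorname{Re}\bigl(\beta(t)-a(t)z\bigr)+Q(z)\ge0\qquad(t\in\mathbb D,\ z\in\mathbb C).\tag{2.7}$$

*If $1/\beta(t)=\sum g_jt^j$ near $0$, then*

$$|g_k|\,\|\mathbf r^{(k)}\|\le2\operatorname{Re}g_0\,\|\mathbf r^{(0)}\|,\qquad k\ge1.$$

*Proof.* For arbitrary scalars $\alpha_0,\dots,\alpha_k$ and $|t|=1$, put

$$V(t)=\sum_{j=0}^k\alpha_jt^j\mathbf r^{(j)},\qquad W(t)=\sum_{j=0}^k\alpha_jt^j\mathbf w^{(j)},$$

$$q(t)=\tfrac12\|W-MV\|^2-\tfrac12s^2\|V\|^2-\lambda\bigl(\operatorname{Re}(W,V)-\delta_1\|V\|^2\bigr).$$

Parseval's identity and the assumptions give $\int q\,dm\le0$.

Where $V\ne0$, let $z=(W,V)/\|V\|^2$. Since $(MV,V)/\|V\|^2\in K$, we have $\operatorname{dist}(z,K)\le\|W-MV\|/\|V\|$, and so $\|V\|^2Q(z)\le q$. Hence, for $0<\vartheta<1$, (2.7) gives

$$\operatorname{Re}\bigl[\beta(\vartheta t)\|V\|^2-a(\vartheta t)(W,V)\bigr]+q\ge0.$$

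This also holds where $V=0$.

By (2.1), $(W,V)$ contains no negative powers of $t$. As $a(0)=0$, the term containing $a$ has integral zero. Write $\beta(t)=\sum\beta_jt^j$, integrate, use the second relation in (2.1), and let $\vartheta\to1$. We obtain

$$\sum_{j=0}^k\|\mathbf r^{(j)}\|^2\operatorname{Re}\Bigl(\bar\alpha_j\sum_{i=0}^j\beta_{j-i}\alpha_i\Bigr)\ge0.$$

Now choose $\alpha_j=g_j$ for $j<k$, and $\alpha_k=\beta_0g_k/(2\operatorname{Re}\beta_0)$. The inner sum equals $1$ for $j=0$, vanishes for $0<j<k$, and equals $\beta_0(\alpha_k-g_k)$ for $j=k$. The inequality becomes

$$\operatorname{Re}g_0\,\|\mathbf r^{(0)}\|^2-\frac{|g_k|^2}{4\operatorname{Re}g_0}\,\|\mathbf r^{(k)}\|^2\ge0.\qquad\square$$

Suitable functions $a$ and $\beta$ come from the optimality conditions for (2.4).

**LEMMA 2.2.** *Let $s=s(\rho)>\sigma$ and let $f$ be a minimizer of (2.4). There are $\lambda\ge0$, $a\in H_0^2$, and a function $\omega$ analytic in $\mathbb D$ such that, with $\beta=af-\omega$:*

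(a) *$\operatorname{Re}\omega$ is the Poisson integral of $Q(f)$, $\omega(\rho)=0$, and (2.7) holds;*

(b) *$t(\omega'-af')$ is a constant $c$, and $c=(af)(0)>0$;*

(c) *the function $N=\beta(0)+\omega$ satisfies $N(0)=c$ and $\operatorname{Re}N>0$ in $\mathbb D$. In Case 2, $\operatorname{Re}N\ge c/2$.*

*Proof.* (a) The derivative of $\frac12\langle\operatorname{dist}(f,K)^2\rangle$ in the direction $g$ is $\operatorname{Re}\langle\bar eg\rangle$. There is at most one constraint, and it is affine. Hence there is a multiplier $\lambda\ge0$, equal to zero unless the constraint is active, such that $\operatorname{Re}\langle(\bar e-\lambda)g\rangle=0$ for all $g\in F_\rho$. Since $F_\rho$ is a complex subspace, (2.3) shows that

$$a=\bar e-\lambda\in H_0^2.$$

Also $Q(f)\in L^1$ and $\langle Q(f)\rangle=0$. We can therefore choose $\omega$ with the stated real part and with $\omega(\rho)=0$.

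By convexity, for almost all $t$ on the circle,

$$\operatorname{Re}\bigl(a(t)(f(t)-z)\bigr)-Q(f(t))+Q(z)\ge0\qquad\text{for all }z.\tag{2.8}$$

Since $af\in H^1$, taking Poisson integrals gives (2.7).

(b) For $t\in\mathbb D$ and $0<|u|<1$ put

$$D(t,u)=\beta(t)-a(t)f(u)+\omega(u).\tag{2.9}$$

Then $D(t,t)=0$. For real $\theta$, the function $\operatorname{Re}D(t,e^{i\theta}t)$ is the Poisson integral of the left side of (2.8) with $z=f(e^{i\theta}t)$. It is therefore nonnegative, and for fixed $t\ne0$ it has a minimum at $\theta=0$. Differentiation in $\theta$ gives

$$\operatorname{Re}\bigl[it(\omega'(t)-a(t)f'(t))\bigr]=0.$$

The function $t(\omega'-af')$ is analytic in $\mathbb D$, because $a(0)=0$. Being real, it is a constant $c$. Letting $t\to0$ gives $c=(af)(0)$.

Let $z_1\in K$ have maximal real part. As $f=p+\bar a+\lambda$ and $\int a\,dm=0$,

$$c=\int af\,dm=\int|a|^2dm+\int\operatorname{Re}\bigl(a(p-z_1)\bigr)dm.$$

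The last integrand equals $\operatorname{Re}(\bar e(p-z_1))+\lambda\operatorname{Re}(z_1-p)$. Both terms are nonnegative, the first because $p$ is the projection of $f$ onto $K$. Hence

$$c\ge\int|a|^2dm.\tag{2.10}$$

Suppose that $a=0$. Then $e=\lambda=s>\sigma$, so we are in Case 1 with an active constraint, and $\delta_1=\operatorname{Re}\langle p\rangle+\lambda>(\delta_1-\sigma)+\sigma$. This is impossible, so $c>0$.

(c) We have $N(0)=(af)(0)=c$. By (2.7) at $t=0$, $\operatorname{Re}N$ is the Poisson integral of the nonnegative function $\operatorname{Re}\beta(0)+Q(f)$. It is positive at $0$, hence everywhere in $\mathbb D$.

In Case 2 we have $Q\ge-s^2/2$ and $\operatorname{Re}\omega(0)=\frac12\int|a|^2dm-\frac12s^2$. Thus, by (2.10),

$$\operatorname{Re}N\ge c-\operatorname{Re}\omega(0)-\tfrac12s^2=c-\tfrac12\int|a|^2dm\ge c/2.\qquad\square$$

Since $\beta(0)=N(\rho)$ has positive real part, Lemma 2.1 applies to these functions. It remains to bound $g_k$ from below.

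**LEMMA 2.3.** *For the functions in Lemma 2.2, let $X=2c\operatorname{Re}g_0$. Then*

$$|cg_k-\rho^{-k}|\le1+X,\qquad k\ge1.$$

*Proof.* Let $\Gamma_k(u)$ be the coefficient of $t^k$ in the Taylor series of $1/D(t,u)$. Since $D(0,u)=N(u)$, it is a polynomial in $f(u)$ and $1/N(u)$, of degree at most $k$ in $f(u)$. Since $f(\rho)=\omega(\rho)=0$, we have $\Gamma_k(\rho)=g_k$. Put

$$E(u)=\Gamma_k(u)-u^{-k}/c.$$

We first show that $E$ is analytic at $0$. As $(af)(0)\ne0$, the function $f$ has a pole at $0$ and $a$ has a simple zero there. Fix $\vartheta\in(0,1)$ so that $a$ has no other zero in $|t|\le\vartheta$. For small $u$, Rouché's theorem shows that $D(\cdot,u)$ has exactly one zero in $|t|<\vartheta$. This zero is $t=u$, and by Lemma 2.2(b),

$$\partial_tD(u,u)=a(u)f'(u)-\omega'(u)=-c/u.$$

The residue theorem now gives

$$E(u)=\frac1{2\pi i}\oint_{|t|=\vartheta}\frac{dt}{t^{k+1}D(t,u)},$$

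which tends to zero as $u\to0$. Thus $E$ is analytic in $\mathbb D$.

We have $uf(u)\in H^2$. The function $1/N$ has positive real part, so it belongs to $H^p$ for every $p<1$ [6, Chapter 3]. By Hölder's inequality, $E\in H^p$ for some $p>0$.

For almost every $u$ on the circle, $f$, $\omega$, and $1/N$ have finite radial limits, and $\operatorname{Re}\omega(u)=Q(f(u))$. For such $u$, (2.7) shows that $\operatorname{Re}D(\cdot,u)\ge0$ in $\mathbb D$, and $D(0,u)\neq0$. Hence $1/D(\cdot,u)$ is analytic with nonnegative real part. Carathéodory's coefficient inequality gives $|\Gamma_k(u)|\le2\operatorname{Re}(1/N(u))$, and so

$$|E(u)|\le2\operatorname{Re}(1/N(u))+1/c\qquad\text{a.e. on the circle.}$$

By Fatou's lemma, $\langle\operatorname{Re}(1/N)\rangle\le\operatorname{Re}(1/N(\rho))=\operatorname{Re}g_0$. In particular the boundary values of $E$ are integrable.

A function in $H^p$ with integrable boundary values belongs to $H^1$, by Smirnov's theorem [6, Chapter 2]. Therefore

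$$|E(\rho)|\le\langle|E|\rangle\le2\operatorname{Re}g_0+1/c.\qquad\square$$

The minimizer of (2.4) also yields slowly converging problems.

**LEMMA 2.4.** *Let $s(\rho)\le\sigma$ and $n\ge1$. There is a problem of dimension $n+1$ that satisfies the assumptions and has $\|\mathbf r^{(k)}\|=\rho^k\|\mathbf r^{(0)}\|$ for $0\le k\le n$.*

*Proof.* Give $L^2$ the inner product $(g_1,g_2)=\langle g_1\bar g_2\rangle$. For all integers $j$ put

$$\mathbf q_j=(\rho/t)^j,\qquad\mathbf u_j=\mathbf q_j-\mathbf q_{j+1}.$$

Then $(\mathbf q_i,\mathbf q_j)=\rho^{2j}$ for $i\le j$, so $\mathbf u_i\perp\mathbf q_j$ for $i<j$. Our space is $\operatorname{span}\{\mathbf q_0,\dots,\mathbf q_n\}$, and $\Pi$ denotes the orthogonal projection onto it.

Let $f=(1-\rho/t)\sum h_lt^l=p+e$ be a minimizer. By (2.2) and (2.6), $h_0\ne0$. Define

$$A=I,\qquad M\mathbf v=\Pi(p\mathbf v),\qquad B[\mathbf q_j]=\Pi(f\mathbf q_j)\quad(0\le j<n),$$

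and let $B[\mathbf v]=M\mathbf v+\sigma\mathbf v$ for all other $\mathbf v$.

Since $(M\mathbf v,\mathbf v)=\langle p|\mathbf v|^2\rangle$, the field of values of $M$ lies in $K$. Since $|\mathbf q_j|$ is constant on the circle,

$$\|B[\mathbf q_j]-M\mathbf q_j\|\le\|e\mathbf q_j\|\le\sigma\|\mathbf q_j\|,\qquad(B[\mathbf q_j],\mathbf q_j)=\langle f\rangle\|\mathbf q_j\|^2.$$

Thus (ii′) holds for all vectors. In Case 1 so does (i), because $\operatorname{Re}z\ge\delta_1-\sigma$ on $K$.

We have $f\mathbf q_j=\sum_{l\ge0}h_l\rho^l\mathbf u_{j-l}$, and $\Pi\mathbf u_i=0$ for $i<0$. Hence

$$B[\mathbf q_j]=\sum_{l=0}^jh_l\rho^l\mathbf u_{j-l},\qquad0\le j<n.$$

So for $k\le n$ the vectors $B[\mathbf q_0],\dots,B[\mathbf q_{k-1}]$ span the same space as $\mathbf u_0,\dots,\mathbf u_{k-1}$. This space contains $\mathbf q_0-\mathbf q_k$ and is orthogonal to $\mathbf q_k$. If $\mathbf r^{(0)}=\mathbf q_0$, then (1.1) and induction give $\mathbf r^{(k)}=\mathbf q_k$. $\square$

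These lemmas give the main result.

**THEOREM 2.1.** *In Case 1 and in Case 2, the number $\rho_*$ in (2.5) is less than one, and the worst-case relative residual of the untruncated GCG method satisfies*

$$\rho_*^k\le R_k\le C_*\rho_*^k,\qquad k=1,2,\dots.$$

*Here $C_*=8/(1-\rho_*)$ in Case 1 and $C_*=9$ in Case 2.*

*Proof.* The inequality $\rho_*<1$ follows from (3.1) below, whose proof uses only (2.3)–(2.6). The lower bound follows from Lemma 2.4.

Let $\rho_*<\rho<1$, so that $s(\rho)>\sigma$. By Lemmas 2.1–2.3,

$$(\rho^{-k}-1-X)\|\mathbf r^{(k)}\|\le c|g_k|\,\|\mathbf r^{(k)}\|\le X\|\mathbf r^{(0)}\|.$$

Since $\|\mathbf r^{(k)}\|\le\|\mathbf r^{(0)}\|$, it follows that

$$\|\mathbf r^{(k)}\|\le(1+2X)\rho^k\|\mathbf r^{(0)}\|.$$

Recall that $X=2c\operatorname{Re}(1/N(\rho))$ and $N(0)=c$. Harnack's inequality gives $X\le2(1+\rho)/(1-\rho)$, so $1+2X\le8/(1-\rho)$. In Case 2, Lemma 2.2(c) gives $X\le2c/\operatorname{Re}N(\rho)\le4$. Now let $\rho$ decrease to $\rho_*$. $\square$

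*Remark 2.1.* Let $K=\{0\}$ and $\sigma=\delta_2$ in Case 1. By (2.2) the minimizing $h$ is constant, and $s(\rho)^2=\delta_1^2/(1-\rho^2)$. Thus $\rho_*^2=1-(\delta_1/\delta_2)^2$, which is the factor in (1.2). In this special case (1.2) has the better constant, and the lower bound shows that it is exact. A faster rate therefore requires information beyond (i) and (ii), such as that in (ii′).

*Remark 2.2.* The upper bound uses the assumptions only at the residuals that actually occur. No continuity of $B$ is needed, and neither $M$, $K$, nor $\sigma$ enters the algorithm.

## 3. Estimates of the convergence factor

The first estimate uses only the size of $K$.

**THEOREM 3.1.** *Let $K\subset\{|z|\le L\}$, and let $\delta=\delta_1$ in Case 1 and $\delta=d-\sigma$ in Case 2. Then*

$$\frac1{1-\rho_*^2}\le\frac{2L}\delta+\frac{2\sigma^2}{\delta^2}.\tag{3.1}$$

*In Case 1, if $L>\delta_1$ and $K=\{|z|\le L,\ \operatorname{Re}z\ge\delta_1-\sigma\}$, the left side is at least $\max\{L/(4\delta_1),\ \sigma^2/\delta_1^2\}$.*

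*Proof.* Let $s(\rho)\le\sigma$, let $f=p+e$ be a minimizer, and put $\mu=1-\rho^2$. We apply (2.3) with $a=1-(1-\rho t)^2$. Using (2.6), $\langle|1-\rho t|^2\rangle=\mu$, and $\langle|1-\rho t|^4\rangle=\mu(1+\rho^2)$, we find

$$\delta\le|\langle(1-\rho t)^2(p+e)\rangle|\le L\mu+\sigma\sqrt{2\mu}\le L\mu+\frac\delta2+\frac{\sigma^2\mu}\delta.$$

This proves (3.1) if $\rho_*>0$. If $\rho_*=0$, then (3.1) holds because $\delta\le L+\sigma$.

For the lower bounds, take $\rho=(L-\delta_1)/(L+\delta_1)$ and $f=\frac12(L+\delta_1)(1-\rho/t)$. The boundary values of $f$ lie on the circle with diameter $[\delta_1,L]$. Hence $s(\rho)=0$, and $1/(1-\rho^2)\ge L/(4\delta_1)$. If $\sigma>\delta_1$, then $0\in K$, and Remark 2.1 gives the second bound. If $\sigma\le\delta_1$, that bound is trivial. $\square$

Under (i) and (ii′), estimate (1.2) applies with $\delta_2=\|M\|+\sigma$ and gives $O((\|M\|+\sigma)^2/\delta_1^2)$ steps per digit. By (3.1), only the deviation $\sigma$ from linearity has to enter quadratically.

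We now take the shape of $K$ into account. Let $K$ contain more than one point, and put

$$\psi=\varphi^{-1},\qquad G(t)=1/\psi'(1/t).$$

The function $G$ is analytic and nonzero in $\mathbb D$, and $G'(0)=0$. Since $K$ is convex, the curves $\psi(\{|\xi|=\text{const}\})$ are convex and surround $K$ (see [16, Chapter 2], [12]). That is,

$$\operatorname{Re}\Bigl(1+\frac{\xi\psi''(\xi)}{\psi'(\xi)}\Bigr)>0,\qquad\operatorname{Re}\frac{\psi(\xi)-z}{\xi\psi'(\xi)}>0\qquad(|\xi|>1,\ z\in K).\tag{3.2}$$

**LEMMA 3.1.** *The function $(1-|t|^4)|G(t)|^2$ is superharmonic in $\mathbb D$.*

*Proof.* By (3.2), $1+tG'/G$ has positive real part, and it equals $1+O(t^2)$ near $0$. By Schwarz's lemma it can be written as $(1+x)/(1-x)$ with $|x(t)|\le|t|^2$. For $t\ne0$,

$$
\begin{aligned}
\tfrac14\Delta\bigl[(1-|t|^4)|G|^2\bigr]&=|G|^2\Bigl[(1-|t|^4)\Bigl|\frac{G'}G\Bigr|^2-4|t|^2\operatorname{Re}\Bigl(1+\frac{tG'}G\Bigr)\Bigr]\\
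&=\frac{4|G|^2\,(|x|^2-|t|^4)}{|t|^2\,|1-x|^2}\le0.\qquad\square
\end{aligned}
$$

**THEOREM 3.2.** *In Case 2, let $K$ contain more than one point, and put $\gamma=1/|\varphi(0)|$ and $y=(\sigma/d)^{2/3}$. Then*

$$\frac{(1-y)^2}{1+y}\,(1-\gamma^4)\le1-\rho_*^4\le1-\gamma^4.\tag{3.3}$$

*Proof.* Normalize $\varphi$ so that $\varphi(0)>0$. Then $f(t)=\psi(1/t)$ belongs to $F_\gamma$ and has its boundary values in $K$. Hence $s(\gamma)=0$ and $\rho_*\ge\gamma$.

For the other inequality we may assume $\sigma>0$. The case $\sigma=0$ follows by a limit, since $\rho_*$ is nondecreasing in $\sigma$.

The function $\log|\varphi|$ is positive and harmonic in $|z|<d$, and its gradient does not vanish. Let $z_1$ minimize it over $|z|\le yd$. Then $|z_1|=yd$ and the gradient at $z_1$ points toward the origin, which means that $z_1\varphi'(z_1)/\varphi(z_1)<0$. Renormalize $\varphi$ so that $\varphi(z_1)=1/\tau$ with $0<\tau<1$. Since $\varphi'(z_1)/\varphi(z_1)=\tau G(\tau)$,

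$$z_1G(\tau)=-yd\,|G(\tau)|.\tag{3.4}$$

Harnack's inequality gives $\tau\le\gamma^\theta$, where $\theta=(1-y)/(1+y)$. By concavity,

$$1-\tau^4\ge1-\gamma^{4\theta}\ge\theta(1-\gamma^4).\tag{3.5}$$

Let $\rho>\tau$ and $s(\rho)\le\sigma$, and let $f=p+e$ be a minimizer. Put

$$\vartheta=\tau/\rho,\qquad a(t)=\vartheta t\,G(\vartheta t),\qquad\beta(t)=a(t)\,\psi\bigl(1/(\vartheta t)\bigr).$$

Both $a$ and $\beta$ are analytic on the closed disc, and $a(0)=0$. By (3.2), $\operatorname{Re}(ap)\le\operatorname{Re}\beta$ on the circle. So (2.3) gives

$$0=\operatorname{Re}\langle af\rangle\le\operatorname{Re}\beta(\rho)+\sigma\langle|a|^2\rangle^{1/2}.$$

By (3.4), $\beta(\rho)=-yd\,\tau|G(\tau)|$. By Lemma 3.1,

$$\langle|a|^2\rangle\le\vartheta^2\,\frac{1-\tau^4}{1-\vartheta^4}\,|G(\tau)|^2.$$

Combining these relations, we get $y^2d^2\rho^2(1-\vartheta^4)\le\sigma^2(1-\tau^4)$. Now $\rho^2(1-\vartheta^4)\ge\rho^4-\tau^4$ and $\sigma^2=y^3d^2$. Therefore $\rho^4-\tau^4\le y(1-\tau^4)$, that is,

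$$1-\rho^4\ge(1-y)(1-\tau^4).$$

This holds trivially for $\rho\le\tau$, so it holds for $\rho_*$. Together with (3.5) it proves (3.3). $\square$

*Remark 3.1.* Consider any method that applies $B$ only to linear combinations of $\mathbf r^{(0)}$ and earlier vectors $AB[\cdot]$, and takes its correction from the span of the outputs of $B$. For linear $B$, it cannot do better than GMRES with the same number of applications of $B$.

In Case 2, use Lemma 2.4 with $\rho=\gamma$ and $e=0$. We may then take $B=M$, and the GMRES residual has norm $\gamma^k\|\mathbf r^{(0)}\|$. So no such method has a worst-case factor below $\gamma$, even if it is given $K$ and $\sigma$. For $\gamma\ge\frac12$ we have $1-\gamma^4\ge\log(1/\gamma)$, and (3.3) yields

$$\log\frac1{\rho_*}\ge\frac{(1-y)^2}{4(1+y)}\,\log\frac1\gamma.$$

In this range the parameter-free GCG method is therefore optimal among these methods, up to a factor depending only on $\sigma/d$ in the number of steps per digit.

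## 4. Applications to inner iterations

**PROBLEM 4.1.** *Let $C$ be a fixed nonsingular matrix, and let $B[\mathbf v]$ be computed by any inner iteration for $C\mathbf z=\mathbf v$ that is stopped when*

$$\|CB[\mathbf v]-\mathbf v\|\le\varepsilon\|\mathbf v\|.\tag{4.1}$$

Put $M=AC^{-1}$ and let $K$ be its field of values. Assume that $d=\operatorname{dist}(0,K)>0$, and put $\kappa=\|M\|/d$. Since

$$AB[\mathbf v]-M\mathbf v=M(CB[\mathbf v]-\mathbf v),$$

assumption (ii′) holds with $\sigma=\varepsilon\kappa d$. Theorems 2.1, 3.1, and 3.2 give the following result.

**THEOREM 4.1.** *In Problem 4.1, let $d>0$ and $\eta=\varepsilon\kappa<1$. Then $\|\mathbf r^{(k)}\|\le9\rho_*^k\|\mathbf r^{(0)}\|$, where*

$$\frac1{1-\rho_*^2}\le\frac{2\kappa}{1-\eta}+\frac{2\eta^2}{(1-\eta)^2}.$$

*If $K$ is not a point, then (3.3) holds with $y=\eta^{2/3}$. In particular, if $M$ is self-adjoint and positive definite with $\kappa>1$, then $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $O(\sqrt\kappa)$ steps per digit suffice for fixed $\eta$.*

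The condition $\varepsilon<1/\kappa$ cannot be weakened in terms of $\kappa$ alone. Take $M=\operatorname{diag}(d+i\nu,\,d-i\nu)$ with real $\nu$, the Euclidean inner product, $\mathbf r^{(0)}=(1,1)^T$, and

$$CB[\mathbf v]=\mathbf v-d\,\|M\|^{-2}M^*\mathbf v.$$

Then (4.1) holds with $\varepsilon=1/\kappa$. But $(\mathbf w^{(0)},\mathbf r^{(0)})=0$, so the method stagnates.

**PROBLEM 4.2.** *Let $A$ have two-by-two block form, as in [2, § 3], with $\|\mathbf v\|^2=\|\mathbf v_1\|^2+\|\mathbf v_2\|^2$. Let*

$$C=\begin{bmatrix}A_{11}&A_{12}\\0&\hat S\end{bmatrix},$$

*where $A_{11}$ is nonsingular and $\hat S$ is a fixed nonsingular approximation of the Schur complement.*

To apply the preconditioner, compute $\mathbf z_2=\hat S^{-1}\mathbf v_2$. Then solve $A_{11}\mathbf z_1=\mathbf v_1-A_{12}\mathbf z_2$ by inner iterations to relative residual $\varepsilon_1$. Only the first block of $C\mathbf z-\mathbf v$ is nonzero, and the Cauchy–Schwarz inequality gives (4.1) with

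$$\varepsilon=\varepsilon_1\bigl(1+\|A_{12}\hat S^{-1}\|^2\bigr)^{1/2}.$$

Theorem 4.1 thus applies whenever the field of values of $AC^{-1}$ excludes the origin and $\varepsilon\kappa<1$. The inner tolerance is independent of the number of outer steps and of the final accuracy.

## 5. Conclusion

Under (ii′), combined with either coercivity or $\sigma<d$, the worst-case convergence factor of the GCG method with variable-step preconditioning has been determined exactly. The factors in (1.2) and (1.3) are both special cases. When $\sigma/d$ is bounded away from one, the nonlinearity of the preconditioner changes $1-\rho_*$ by at most a constant factor, uniformly over all convex sets $K$.

The analysis concerns the untruncated method in exact arithmetic. It does not cover flexible GMRES, and it does not exploit spectral information finer than the field of values.
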